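# Lower Bounds For Q-Learning With A Balanced Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Szlak and Shamir analyzed tabular Q-learning with an unbounded replay buffer, and suggested that a bounded buffer might suffice if it keeps the state-action space well represented. We determine how far this holds for buffers that reserve $B$ slots for each state-action pair. With first-in-first-out eviction, Q-learning converges to the solution of a different MDP, which we identify. Every eviction rule that depends only on the order of arrivals has error $\Omega((BT)^{-1/3})$ after $T$ updates, for every learning rate schedule. This holds on a fixed two-state MDP where Q-learning without replay has error $O(T^{-1/2})$, and it is tight for $B\le\sqrt T$. Under adaptive exploration, no rule that sees only the pair's own transitions can guarantee convergence. In contrast, evicting a transition with probability proportional to its recent use restores the rate $T^{-1/2}$ with one slot per pair. This rule converges whenever the longest wait for a pair is $o(T/\log\log T)$, and no rule improves on this threshold.

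## 1 Introduction

Experience replay [1, 2] lets a Q-learning agent store transitions and learn from them repeatedly. Szlak and Shamir [3] gave convergence guarantees for the tabular algorithm, under any exploration strategy with a bounded covering time. Their buffer never discards anything. They suggested that this might be avoided by keeping the state-action space represented in the buffer, or by controlling the distribution of its contents. They also asked how limiting the buffer changes the distribution of replayed transitions, and hence the rate of convergence.

The most direct way to follow their suggestion is to give each state-action pair its own $B$ slots. We call such a buffer *balanced*. Tabular Dyna-Q [4, Section 8.2], designed for deterministic environments, is the case $B=1$. Similar designs include coverage-maximizing buffers [5], buffers that forget locally in the state space [6], and class-balanced reservoirs [7]. Stratified replay [8] balances the sampling instead of the storage.

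Existing theory for bounded buffers mostly concerns a single sliding window [9, 10]. There, every transition is kept for the same length of time, but a pair can disappear from the buffer. Sharp rates are known for Q-learning without replay [11, 12]. It is also known that prioritized sampling distorts the distribution of outcomes within a pair [13]. We are not aware of an earlier lower bound for the eviction rules of a balanced buffer.

We show that balancing distorts the outcomes even when sampling is uniform and eviction ignores what is stored. A transition can be replaced only when the agent returns to its pair, and the return time depends on where that transition led. Outcomes that keep the agent away are therefore replayed too often. This is the inspection paradox of renewal theory [14], which also biases time-limited Monte Carlo methods [15]. Admitting fewer transitions reduces the bias but raises the variance. Our main lower bound shows that, for rules based on arrival order, no choice of rule and learning rates escapes this trade-off.

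We then give a rule that does escape it, by counting how often each slot is replayed. It corrects for arbitrary exploration and arbitrary replay priorities, without importance weights. The closest ideas we know are deleting an item after a fixed number of uses [16] and aging a sample by elapsed time [17]. Neither keeps every pair represented.

The table summarizes the worst-case errors, with $H=1/(1-\gamma)$.

| Eviction rule | Exploration | Result |
|---|---|---|
| First-in-first-out | fixed policy | limiting error $\Theta(\min\{H,H^2/B\})$ |
| Best rule based on arrival order | fixed policy | $\Theta((BT)^{-1/3})$ for $B\le\sqrt T$ |
| Best rule based on the pair's own transitions | bounded covering time | limiting error $\Omega(1/B)$ |
| Eviction by use, $B=1$ | covering time $L$ | $O(\sqrt{L/T})$ |
| Best of all rules | growing waits | convergence threshold at waits of order $T/\log\log T$ |

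## 2 Algorithm and setting

**Setting and notations.** We consider a finite MDP with discount factor $\gamma\in(0,1)$, and write $X=S\times A$ and $H=1/(1-\gamma)$. A visit to a pair $x$ produces a *transition* $(r,y)\sim P_x$, independently of the past. Here $y$ is the next state, and the reward $r\in[-1,1]$ may depend on $y$. The optimal Q-function is $Q^*$, and $\|\cdot\|$ is the maximum norm.

**Algorithm.** We use the algorithm of [3], changing only the buffer. Start from $Q_0=0$. The $n$-th update of a pair $x$, using a transition $(r,y)$, is
$$Q(x)\leftarrow(1-\alpha_n)Q(x)+\alpha_n\Big(r+\gamma\max_aQ(y,a)\Big).$$
Each environment step makes one such update with the new transition. The first transition of $x$ fills all $B$ of its slots. At each later visit, an *eviction rule* chooses which slots of $x$, if any, the new transition overwrites.

In the *standard schedule*, every $K$ environment steps are followed by $M\ge1$ replay iterations. Each of these draws one of the $B|X|$ slots uniformly and independently, and updates with its contents. An empty slot gives no update. An *iteration* is an environment step or a replay iteration, and $Q_t$ is the table after $t$ iterations.

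Unless stated otherwise, we use the standard schedule and
$$\alpha_n=\frac{h}{h+n-1},\qquad h\ge1.$$
The choice $h=1$ is the rate $1/n$ of [3]. Larger $h$ gives the rescaled rates used in [18]. We write $\lambda=M/((M+K)|X|)$ for the frequency with which a given pair is replayed.

**Eviction rules.** A rule is *local* if its choices for $x$ depend only on the transitions observed at $x$ and on private randomness. It is *order-based* if they depend only on the number of visits to $x$ and on private randomness. Order-based rules may vary arbitrarily over time. They include first-in-first-out (FIFO), random replacement and reservoir sampling, each applied per pair.

## 3 Convergence rate with local eviction rules

We consider two kinds of exploration. The first is the assumption of [3], with time measured in environment steps. It allows actions to depend on the whole history.

**Assumption 1.** Every pair is visited in every $L$ consecutive environment steps.

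**Assumption 2.** Actions follow a fixed stationary policy, whose state-action chain is irreducible on $X$ with stationary distribution $\mu$.

**The limit under FIFO.** Under Assumption 2, let $\tau_x(y)$ be the expected number of steps from a visit to $x$ until the next one, given that the first leads to state $y$. By Kac's formula, its mean under $P_x$ is $1/\mu(x)$.

**Theorem 1.** *Let $K=1$, and use FIFO under Assumption 2. Then $Q_t$ converges almost surely to the optimal Q-function $\tilde Q$ of the MDP with transition laws*
$$\tilde P_x(dr,y)=\big(1-\kappa_x+\kappa_x\,\mu(x)\tau_x(y)\big)\,P_x(dr,y),\qquad \kappa_x=\frac1B\cdot\frac{M}{M+|X|\mu(x)}.$$
*Moreover, $\|\tilde Q-Q^*\|\le2\min\{H,H^2/B\}$.*

The bound is attained, up to a constant, in the class of MDPs with rare transitions that [3] used to show the benefit of replay. Take two states with one action each and rewards $+1$ and $-1$. Let each state lead to the other with probability $\epsilon$, and to itself otherwise. The value of the first state is $1/(1-\gamma+2\gamma\epsilon)$.

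After a crossing, the expected return time is $1+1/\epsilon$. Theorem 1 therefore replaces $\epsilon$ by
$$\tilde\epsilon=\epsilon+\frac{\kappa(1-\epsilon)}2\ge\frac1{4B},\qquad \kappa=\frac{M}{B(M+1)}.$$
However rare the crossing is, the learner treats it as having probability at least $1/(4B)$. As $\epsilon\to0$, the error tends to $\gamma\kappa H^2/(1+\gamma\kappa H)$. For $\gamma\ge1/2$, this is at least $\frac18\min\{H,H^2/B\}$.

**Convergence rate results.** One can try to remove this bias by refreshing the buffer more slowly, or by coordinating the evictions with the learning rates. The next theorem gives the best rate obtainable in this way.

**Theorem 2.** *Let $K=1$.*

*(a) There are an MDP with two states and two actions, a pair $x$, and a constant $c>0$ depending only on $M$, with the following property. For all $B,N\ge1$, every order-based rule and every deterministic sequence $\alpha_n\in[0,1]$, the value $Q^{(N)}$ of $x$ after its $N$-th update satisfies*
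$$\mathbb E\big(Q^{(N)}-Q^*(x)\big)^2\ge c\big((BN)^{-2/3}+N^{-1}\big).$$
*This holds for the uniformly random policy, which satisfies Assumption 2. It also holds when each state alternates between its actions, which satisfies Assumption 1.*

*(b) Consider any MDP under Assumption 2, with $B\le\sqrt T$ and $h\ge12H/\lambda$. Let each new transition overwrite one uniformly chosen slot with probability $p=(B^2/T)^{1/3}$, and discard it otherwise. Then*
$$\mathbb E\max_{t\le T}\,(t/T)^2\,\|Q_t-Q^*\|^2\le C\,(BT)^{-2/3},$$
*where $C$ does not depend on $B$ or $T$.*

The $N$-th update of $x$ occurs at an iteration of order $N$, except with exponentially small probability. The two bounds therefore match in both the time and the buffer size. In part (a), the rule and the learning rates may be tuned to $N$ and to the MDP.

On the same MDP, Q-learning without replay has mean squared error $1/(8N)$. Replay thus raises the number of environment steps needed for accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-3}/B$, when $B\le1/\varepsilon$. To avoid this loss, an order-based rule needs $B=\Omega(\sqrt T)$.

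A rule could also inspect the transitions, for example to keep the best $B$-point approximation of their empirical distribution. Under the exploration allowed in [3], even this does not ensure convergence.

**Theorem 3.** *Let $K=1$ and $\alpha_n=1/n$. For every $B$, there is an MDP with one state and two actions such that the following holds. For every local rule, some exploration strategy satisfying Assumption 1 with $L=4$ gives*
$$\Pr\Big(\limsup_{t\to\infty}\|Q_t-Q^*\|\ge\frac1{20B}\Big)\ge\frac12.$$

The strategy depends on the contents of the buffer. For a deterministic rule, these are a function of the trajectory.

*Remark 1.* Under Assumption 2, the bias of FIFO disappears if each transition waits outside the buffer until the next visit to its pair. The proof of Theorem 1 then gives $\tilde P=P$. A similar device is used in [15]. It requires storage that is not replayed, so Theorem 2 does not cover it. The proof of Theorem 3 applies to it unchanged.

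### 3.1 Proof sketches

Full proofs are in the appendix.

**Limits and upper bounds.** We evaluate the Bellman residual of each transition at the proposed limit, as in [19]. A deterministic lemma bounds the error of Q-learning by the partial sums of these residuals. It needs no independence between updates. We then split the trajectory at the visits to each pair and estimate the sums.

**The lower bound.** In our MDP, the estimate is a weighted average of rewards, and one outcome delays the return by a step. An exchangeability argument gives an exact formula for the bias of each update, valid for every order-based rule. Apart from a summable term, each eviction contributes a nonnegative amount.

The time of the $j$-th visit is uncertain by about $\sqrt j$. Hence, the learning rates cannot avoid the bias of an eviction without avoiding a whole window around it. If the total bias is $\beta$, a constant part of the weight must then fall on $O(B(\sqrt N+\beta N))$ distinct transitions. The variance is at least of the order of the inverse of this number, which gives the cube root.

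## 4 Eviction by use in environments with rare visits

A local rule does not know how much its stored transitions have been used. We now show that this information suffices.

**The wear-out rule.** For each slot $b$ of $x$, keep the number $u_b$ of times it was replayed since the last visit to $x$. Also keep a number $\ell$ for the pair, initially $1$. At each visit to $x$ after the first:

1. Set $\ell\leftarrow\max\{\ell,\sum_bu_b\}$.
2. Independently of the new transition, select slot $b$ with probability $u_b/\ell$, and no slot with the remaining probability.
3. Overwrite the selected slot, if any, and reset all $u_b$ to zero.

Let $U_n(x)$ be the length of the longest run of consecutive replay updates among the first $n$ updates of $x$, or $1$ if there is no such run.

**Theorem 4.** *Use the wear-out rule with any $B\ge1$.*

*(a) Let the actions, the replay times and the replayed slots be chosen in any way that depends on the past. Then $Q_t\to Q^*$ almost surely on the event that every pair is updated infinitely often and satisfies $U_n(x)=o(n/\log\log n)$.*

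*(b) Under the standard schedule and Assumption 1, with $h\ge12H/\lambda$,*
$$\big(\mathbb E\|Q_T-Q^*\|^2\big)^{1/2}\le C\Big(\sqrt{L/T}+BL/T\Big),$$
*where $C$ depends only on $\gamma,|X|,M,K$ and $h$.*

With $B=1$, part (b) gives the rate $\sqrt{L/T}$ for $T\ge L$. No algorithm has a better dependence on $L$ and $T$, since a pair may be sampled only $O(T/L)$ times. Part (a) allows replay that is prioritized by the stored outcomes.

The proof rests on a cancellation. Replaying a slot adds its residual to the accumulated noise. The same replay raises the chance that this residual is replaced by a fresh one of mean zero. The accumulated noise, plus $\ell$ times the sum of the stored residuals, is therefore a martingale along the visits while $\ell$ is constant. Since $\ell$ only increases, its changes contribute little.

For an unbounded buffer, the asymptotic result of [3] requires only that every pair be visited infinitely often. A balanced buffer requires more, and we can find the threshold. Let $g(i)$ be the length of the longest stretch of the first $i$ environment steps during which some pair is not visited.

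**Theorem 5.** *Let $K=1$ and $\alpha_n=1/n$, and fix $B$ and $M$.*

*(a) If $g(i)=o(i/\log\log i)$ almost surely, the wear-out rule gives $Q_t\to Q^*$ almost surely.*

*(b) For every $\delta>0$, there are a one-state MDP and a deterministic action sequence with $g(i)\le\delta i/\log\log i$ for all large $i$, such that $\Pr(Q_t\to Q^*)=0$ for every eviction rule. The rule may know the MDP and use the entire history.*

For part (b), note that overwriting can move the buffer only toward the outcome that has just arrived. A run of identical outcomes can thus keep the buffer on one side of the true mean, whatever the rule does. At the stated visiting rate, sufficiently long runs occur infinitely often. The same scale appears in Prokhorov's strong law of large numbers [20].

## 5 Discussion

Keeping every pair represented does not by itself extend the guarantees of [3] to bounded buffers. It makes the lifetime of a transition depend on its outcome, and the usual eviction rules then give a wrong limit or a polynomially slower rate. Once eviction accounts for use, one slot per pair gives the optimal dependence on the running time and the covering time.

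Our rate bounds do not optimize the dependence on $H$ and $|X|$, and they use rescaled learning rates. The lower bounds are proved for $K=1$. As in [3], the learning rate depends only on the update count, so a learner that reduces the weight of replayed updates is outside their scope. It would be interesting to find the optimal horizon dependence of the wear-out rule, and to extend it to buffers that are balanced over regions of a continuous state space.

## 6 Appendix

We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$. Logarithms are natural. Besides Doob's inequality and the strong law, we use the following facts. In the first two, $N_j$ is a sum of $j$ i.i.d. positive integer variables that have mean $m$, have an exponential moment, and take each of the values $1,2$ with positive probability.

- **Local limit theorem** [21]. For every $\Lambda$ there is $c>0$ such that $\Pr(N_j=k)\ge c/\sqrt j$ for all large $j$ and all integers $k$ with $|k-mj|\le\Lambda\sqrt j$.
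- **Kendall's theorem** [22, Theorem 15.1.1]. The probabilities $f_k=\Pr(k\in\{N_0,N_1,\dots\})$ converge to $1/m$ exponentially fast.
- **Freedman's inequality** [23]. Suppose a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$. Its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2v+2by/3))$.
- **Conditional Borel–Cantelli lemma** [21]. If $E_k\in\mathcal F_{k+1}$ and $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$ almost surely, then almost surely infinitely many $E_k$ occur.

For a fixed pair $x$, *cycle $j$* consists of all iterations from its $j$-th visit up to, but excluding, the next visit. It contains $\tau_j$ environment steps and $R_j$ replay updates of $x$.

### 6.1 From residual sums to Q-values

Since $Q_0=0$, we always have $\|Q_t\|\le H$. Fix a reference table $\tilde Q$ with $\|\tilde Q\|\le H$. The *residual* of a transition $(r,y)$ of $x$ is
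$$z=r+\gamma\max_a\tilde Q(y,a)-\tilde Q(x),\qquad |z|\le2H.$$
When $\tilde Q=Q^*$, a fresh residual has conditional mean zero. Let $D_n(x)$ be the sum of the residuals used in the first $n$ updates of $x$. Let $n_t(x)$ be the number of its updates in the first $t$ iterations.

**Lemma 1.** *(a) If every pair is updated infinitely often and $D_n(x)=o(n)$, then $Q_t\to\tilde Q$.*

*(b) Let $h\ge12H/\lambda$. Suppose that, for all $x$ and $0\le s\le t\le T$,*
$$|D_{n_t(x)}(x)|\le\Delta,\qquad n_t(x)-n_s(x)\ge\lambda(t-s)-\Delta.$$
*Then $\max_{t\le T}t\|Q_t-\tilde Q\|\le C(\Delta+1)$, where $C$ depends only on $\gamma,\lambda,h$.*

*Proof.* Put $e_t=Q_t-\tilde Q$. The $i$-th update of $x$ has the form
$$e(x)\leftarrow(1-\alpha_i)e(x)+\alpha_i(D_i-D_{i-1}+\gamma\eta_i),$$
where $|\eta_i|$ is at most the current value of $\|e\|$. Take $s\le t$ with $k=n_s(x)<n=n_t(x)$, and set
$$\pi=\prod_{i=k+1}^n(1-\alpha_i),\qquad\omega_i=\alpha_i\prod_{l=i+1}^n(1-\alpha_l).$$
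The weights $\omega_{k+1},\dots,\omega_n$ sum to $1-\pi$. They are nondecreasing, since $\omega_{i+1}/\omega_i=(h+i-1)/i$. Unrolling the updates and summing by parts gives
$$|e_t(x)|\le\big(\gamma+(1-\gamma)\pi\big)\max_{s\le u\le t}\|e_u\|+\frac{2h}{n}\max_{i\le n}|D_i(x)|.\tag{1}$$

For (a), fix $s$ and let $t\to\infty$. Then $\pi\to0$, so $\limsup_t\|e_t\|\le\gamma\sup_{u\ge s}\|e_u\|$. Letting $s\to\infty$ shows that the limit superior, which is finite, is zero.

For (b), let $F=\max_{t\le T}t\|e_t\|$ and $t_0=\max\{h,8H(\Delta+1)/\lambda\}$. For $t<t_0$ we have $t\|e_t\|\le2Ht_0$. For $t\ge t_0$, take $s=\lceil(3+\gamma)t/4\rceil$. The hypotheses give
$$n-k\ge\frac{\lambda t}{8H},\qquad n\ge\frac{\lambda t}2,\qquad\alpha_n\ge\frac h{2t}.$$
Thus $\pi\le\exp(-h\lambda/(16H))\le1/2$, and (1) yields
$$t\|e_t\|\le\frac{2+2\gamma}{3+\gamma}F+\frac{4h\Delta}\lambda.$$
The coefficient of $F$ is less than one. Maximizing over $t$ proves the claim. ∎

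**Lemma 2.** *Under the standard schedule, let $t_1$ be the first iteration by which all pairs have been visited. The count condition of Lemma 1(b) holds with a random $\Delta$ satisfying $\|\Delta\|_2\le C\sqrt T+\|t_1\|_2$, where $C$ depends only on $M$ and $|X|$.*

*Proof.* The interval $(s,t]$ contains at least $(t-s)M/(M+K)-M$ replay iterations. Each draws a slot of $x$ with probability $1/|X|$, and at most $t_1$ draws find an empty slot. Let $W_t(x)$ be the centered number of draws of $x$ up to iteration $t$. We may take $\Delta=M+t_1+2\max_{x,\,t\le T}|W_t(x)|$. Doob's inequality gives the bound. ∎

### 6.2 Proof of Theorem 1

Use the table $\tilde Q$ of the theorem as the reference. Fix $x$, and let $z_j$ be the residual of its $j$-th transition. During cycle $j\ge B$, the slots hold transitions $j,j-1,\dots,j-B+1$. Let $R_{j,k}$ count the replays of transition $j-k$ in that cycle.

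By the strong Markov property and the uniformity of the draws, the vectors $(z_j,\tau_j,R_{j,0},\dots,R_{j,B-1})$ are i.i.d. Given the trajectory, each $R_{j,k}$ has mean $M\tau_j/(B|X|)$. The residuals used in cycle $j$ sum to
$$Y_j=z_j+\sum_{k=0}^{B-1}R_{j,k}z_{j-k}.$$
This sequence is stationary, integrable and $(B-1)$-dependent. For $k\ge1$, the residual $z_{j-k}$ is independent of cycle $j$. Hence
$$\mathbb EY_j=\mathbb E_{P_x}z+\frac{M}{B|X|}\Big(\mathbb E_{P_x}[z\,\tau_x(y)]+\frac{B-1}{\mu(x)}\mathbb E_{P_x}z\Big)=\Big(1+\frac{M}{|X|\mu(x)}\Big)\mathbb E_{\tilde P_x}z.$$
The last expectation is zero by the Bellman equation for $\tilde Q$. The strong law gives $\sum_{j\le k}Y_j=o(k)$ and $R_k=o(k)$ almost surely. Therefore $D_n(x)=o(n)$, and Lemma 1(a) gives convergence.

For the error bound, take residuals at $Q^*$ instead. Then
$$|\mathbb E_{\tilde P_x}z|=\kappa_x\mu(x)\,\big|\mathbb E_{P_x}[z\,\tau_x(y)]\big|\le2H/B.$$
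So the Bellman operator of $\tilde P$ moves $Q^*$ by at most $2H/B$. It is a $\gamma$-contraction, which gives $\|\tilde Q-Q^*\|\le2H^2/B$. The bound $2H$ is immediate. ∎

From here on, the reference table is $Q^*$.

### 6.3 Proof of Theorem 2(a)

Constants in this proof depend only on $M$.

**The MDP.** The states are $s,s'$, the actions are $a,b$, and $x=(s,a)$. A visit to $x$ draws two independent uniform signs $\xi,\zeta$. The reward is $(\xi+\zeta-2)/4$. The next state is $s'$ if $\xi=1$, and $s$ otherwise. The pair $(s,b)$ leads to $s'$, both actions at $s'$ lead to $s$, and these three pairs have reward zero.

By induction, the three other Q-values remain zero and $Q_t(x)\le0$. Every update of $x$ therefore has just the reward as its target. Also, $Q^*(x)=-1/2$.

Under either policy, $\tau_j=\sigma_j+\mathbf 1\{\xi_j=1\}$, where the $\sigma_j$ are i.i.d. and independent of the signs. For the alternating policy, $\sigma_j=3$, and Assumption 1 holds with $L=12$. For the uniform policy, $(\sigma_j-1)/2$ is geometric. Given the trajectory, $R_j$ is binomial with parameters $M\tau_j$ and $1/4$.

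The pairs $(\xi_j,R_j)$ are thus i.i.d. Put
$$N_j=\sum_{i\le j}(1+R_i),\qquad m=1+\mathbb ER_1\ge5/4.$$
The local limit theorem and Kendall's theorem apply to $N_j$. Update $N_{j-1}+1$ of $x$ is the online update of cycle $j$. The remaining updates through $N_j$ are replays.

**Step 1: bias and variance.** For $1\le n\le N$, let $\omega_n=\alpha_n\prod_{l=n+1}^N(1-\alpha_l)$, and let $\omega_0=1-\sum_{n\ge1}\omega_n$. These numbers are deterministic and nonnegative. Let $I(n)$ be the index of the transition used in update $n$, and let $w_i=\sum_{n:I(n)=i}\omega_n$. Then
$$e:=4\big(Q^{(N)}-Q^*(x)\big)=2\omega_0+\sum_iw_i(\xi_i+\zeta_i).$$
Write $\rho=\|e\|_2$ and $v=\mathbb E\sum_iw_i^2$. The signs $\zeta_i$ are independent of the weights and of the $\xi_i$. Hence
$$\rho^2\ge\Big(2\omega_0+\sum_{n\ge1}\omega_n\mathbb E\xi_{I(n)}\Big)^2+v.\tag{2}$$
Since $\omega_n\le w_{I(n)}$, we also have $\omega_n\le\sqrt v\le\rho$ for every $n\ge1$.

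**Step 2: the bias of one update.** Let $q_j$ be the expected fraction of slots overwritten at visit $j$. Let
$$E_{n,j}=\{N_{j-1}+1<n\le N_j\}$$
be the event that update $n$ is a replay in cycle $j$.

The rule's choices are independent of the cycles. A uniformly drawn slot in cycle $j\ge2$ holds transition $j$ with probability $q_j$, and an earlier transition otherwise. The event $E_{n,j}$ is symmetric in cycles $1,\dots,j-1$. Therefore
$$\mathbb E[\xi_{I(n)};E_{n,j}]=\mathbb E[\xi_1;E_{n,j}]+q_j\,\mathbb E[\xi_j-\xi_1;E_{n,j}].$$
This also holds for $j=1$, where the last term vanishes. Next,
$$\mathbf 1_{E_{n,j}}=\mathbf 1\{N_j\ge n\}-\mathbf 1\{N_{j-1}\ge n-1\}.$$
The first event on the right is symmetric in cycles $1,\dots,j$. The second is independent of $\xi_j$. It follows that
$$\mathbb E[\xi_j-\xi_1;E_{n,j}]=\mathbb E[\xi_1;N_{j-1}\ge n-1].$$
Online updates contribute no bias, because $\mathbb E[\xi_j;N_{j-1}=n-1]=0$. Summing over $j$ and using $\mathbb E\xi_1=0$, we get
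$$\mathbb E\xi_{I(n)}=\beta_n-\phi_n,\tag{3}$$
where
$$\beta_n=\sum_{j\ge2}q_j\,\mathbb E[\xi_1;N_{j-1}\ge n-1],\qquad\phi_n=\mathbb E[\xi_1;\text{update }n\text{ is online}].$$

We have $\phi_1=0$. For $n\ge2$, setting $f_k=0$ for $k<0$, we have $\phi_n=\mathbb E[\xi_1(f_{n-2-R_1}-1/m)]$. Kendall's theorem gives
$$\sum_n|\phi_n|\le\sum_{k\ge0}|f_k-1/m|+\mathbb ER_1/m\le C.$$

To estimate $\beta_n$, write $R_1=R'+\mathbf 1\{\xi_1=1\}R''$. Here $R'\sim\mathrm{Bin}(M\sigma_1,1/4)$, $R''\sim\mathrm{Bin}(M,1/4)$ and $\xi_1$ are independent. For $j\ge2$, let $Y=1+R'+\sum_{i=2}^{j-1}(1+R_i)$. Then
$$\mathbb E[\xi_1;N_{j-1}\ge n-1]=\tfrac12\Pr(Y<n-1\le Y+R'')\ge c\Pr(N_{j-2}=n-3).\tag{4}$$
The inequality restricts to the event that $R'=0$, $R''\ge1$ and $Y=n-2$.

In particular, every term of $\beta_n$ is nonnegative. Put $\beta=\sum_{n\ge1}\omega_n\beta_n$. Combining (2), (3) and $\omega_n\le\rho$ gives
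$$2\omega_0+\beta\le\rho+\rho\sum_n|\phi_n|\le C\rho.\tag{5}$$

**Step 3: small bias forces few distinct transitions.** Let $J(n)$ be the cycle containing update $n$, and let
$$W_n=\{j:|mj-n|\le\Lambda\sqrt n\}.$$
Since $J(n)>j$ exactly when $N_j<n$, Chebyshev's inequality lets us fix $\Lambda\ge m$ such that $\Pr(J(n)\notin W_n)\le1/20$ for large $n$. The probability that update $n$ is a replay tends to $1-1/m\ge1/5$. Together with (4) and the local limit theorem, this gives a constant $n_0$ such that, for all $n\ge n_0$,
$$\Pr(\text{update }n\text{ is a replay and }J(n)\in W_n)\ge\frac1{10},\qquad\sum_{j\in W_n}q_j\le C\sqrt n\,\beta_n.\tag{6}$$
We may also assume that $W_n\subseteq[3,2n]$ and $|W_n|\ge\sqrt n$ for these $n$.

If $\omega_0+n_0\rho>1/4$, then (5) bounds $\rho$ below by a constant, and the theorem holds. So suppose otherwise. Let
$$\mathcal G=\{n_0\le n\le N:\beta_n\le4\beta\}.$$
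By Markov's inequality, $\sum_{n\in\mathcal G}\omega_n\ge1/2$.

Let $\mathcal W=\bigcup_{n\in\mathcal G}W_n$. Choose a minimal $\mathcal G'\subseteq\mathcal G$ whose intervals have the same union. By minimality, each integer lies in at most two of these intervals. Thus
$$\sum_{n\in\mathcal G'}\sqrt n\le\sum_{n\in\mathcal G'}|W_n|\le4N,$$
$$|\mathcal G'|=\sum_{n\in\mathcal G'}\sum_{j\in W_n}\frac1{|W_n|}\le2\sum_{j\le2N}\sqrt{2/j}\le8\sqrt N.$$

Let $\mathcal I$ be the set of transitions of $x$ that are in the buffer during some cycle of $\mathcal W$. Each is either present in the first cycle of a chosen interval, or admitted at a visit in $\mathcal W$. Transition $j$ is admitted with probability at most $Bq_j$. By (6),
$$\mathbb E|\mathcal I|\le B|\mathcal G'|+B\sum_{j\in\mathcal W}q_j\le CB(\sqrt N+\beta N).$$
The first part of (6) gives $\mathbb E\sum_{i\in\mathcal I}w_i\ge1/20$. By Cauchy–Schwarz, (2) and (5),
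$$\frac1{400}\le v\,\mathbb E|\mathcal I|\le CB\rho^2(\sqrt N+\rho N).\tag{7}$$

Finally, at most $N$ of the weights $w_i$ are nonzero, and they sum to $1-\omega_0\ge3/4$. Hence $\rho^2\ge v\ge9/(16N)$. This is one of the two claimed bounds. It also gives $\sqrt N\le\frac43\rho N$, so (7) implies $\rho^3\ge c/(BN)$, which is the other. ∎

### 6.4 Proof of Theorem 2(b)

Fix $x$. The pairs $(z_j,R_j)$ are i.i.d. with finite second moments, and $\mathbb Ez_j=0$. Put $\bar R=\mathbb ER_j$. Let $\bar z_j$ be the average residual in the slots of $x$ after visit $j$. For $j\ge2$, the residuals used in cycle $j$ sum to
$$Y_j'+(R_j-\bar R)\bar z_{j-1}+R_j(\bar z_j-\bar z_{j-1})+\bar R\,\bar z_{j-1}.$$
Here $Y'_j$ is $z_j$ plus the deviations of the replayed residuals from $\bar z_j$. For each of the four terms, we bound the $L^2$ norm of its largest absolute partial sum over $j\le T$.

The first two terms are martingale differences with bounded second moments. By Doob's inequality, they contribute at most $C\sqrt T$.

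Let $a_j$ indicate that transition $j$ is admitted. It is independent of $R_j$, and $|\bar z_j-\bar z_{j-1}|\le4Ha_j/B$. Since $pT\ge1$, the third term contributes at most
$$\frac{4H}B\Big\|\sum_{j=2}^TR_ja_j\Big\|_2\le\frac{CpT}B.$$

For the fourth term, $d_j=\bar z_j-(1-p/B)\bar z_{j-1}$ is a martingale difference with $\mathbb Ed_j^2\le16H^2p/B^2$. Moreover,
$$\sum_{j=2}^k\bar z_{j-1}=\frac Bp\Big(\bar z_1-\bar z_k+\sum_{j=2}^kd_j\Big).$$
This term therefore contributes at most $C(B/p+\sqrt{T/p})$.

The first $T$ updates of $x$ lie in its first $T$ cycles. The first cycle and an incomplete last cycle add at most $4H\max_{j\le T}(1+R_j)$, whose $L^2$ norm is at most $C\sqrt T$. Altogether,
$$\Big\|\max_{n\le T}|D_n(x)|\Big\|_2\le C\Big(\sqrt T+\frac{pT}B+\frac Bp+\sqrt{\frac Tp}\Big)\le C'T^{2/3}B^{-1/3}.$$
The last step uses $p=(B^2/T)^{1/3}$ and $B\le\sqrt T$. The cover time of a finite irreducible chain has a finite second moment. Lemmas 1(b) and 2 now give the result. ∎

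### 6.5 Proof of Theorem 3

There is one state. Action $b$ gives reward $0$. Action $a$ gives reward $-1$ with probability $1/(2B)$, and $0$ otherwise. As before, $Q_t(b)=0$ and $Q_t(a)\le0$ throughout. The residual of a transition of $a$ is $z=r+1/(2B)$, and the error after $n$ updates of $a$ is $D_n/n$.

The average stored reward of $a$ is a multiple of $1/B$. Its average stored residual after visit $j$ therefore satisfies
$$|\bar z_j|\ge\frac1{2B}.\tag{8}$$

Consider two strategies, labeled $+$ and $-$, that start with $a$. After the $j$-th visit to $a$, they play $b$ for $\tau_j^\pm-1$ steps and then return to $a$, where
$$\tau_j^\pm=3\pm\operatorname{sign}(\bar z_j).$$
Both satisfy Assumption 1 with $L=4$. Couple the two runs so that they share the successive rewards of $a$ and the rule's randomness. Since the rule is local, they share the whole sequence $\bar z_j$.

After $k$ cycles, the residual sums in the two runs are
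$$D^\pm=\frac M2\sum_{j\le k}\tau_j^\pm\bar z_j+o(k)$$
almost surely, since each remainder is a martingale with bounded increments. By (8),
$$D^+-D^-\ge\frac{Mk}{2B}-o(k).$$
Each run has made at most $(1+4M)k\le5Mk$ updates of $a$. The limits superior of the two errors thus sum to at least $1/(10B)$, almost surely. For one of the two strategies, the limit superior is at least $1/(20B)$ with probability at least $1/2$. ∎

### 6.6 Proof of Theorem 4

Fix $x$. Let $z_j$ be the residual of its $j$-th transition, and let $Z_j$ be the sum of its stored residuals after visit $j$. For $j\ge2$, let $Y_j$ be the sum of the $R_{j-1}$ residuals replayed between visits $j-1$ and $j$. Let $\ell_j$ be the value of $\ell$ used at visit $j$.

Let $\mathcal F_j$ be the history just before the outcome of visit $j$ is drawn. It determines $Y_j$, $R_{j-1}$ and $\ell_j$. Slot $b$ is overwritten with probability $u_b/\ell_j$, by an independent residual of mean zero. Hence
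$$\mathbb E[Z_j-Z_{j-1}\mid\mathcal F_j]=-Y_j/\ell_j.$$
It follows that
$$d_j=z_j+Y_j+\ell_j(Z_j-Z_{j-1})$$
is a martingale difference. We set $d_j=0$ if visit $j$ never occurs.

The difference $Z_j-Z_{j-1}$ is at most $4H$ in absolute value. It is nonzero with conditional probability at most $R_{j-1}/\ell_j\le1$. Thus
$$|d_j|\le8H\ell_j,\qquad\mathbb E[d_j^2\mid\mathcal F_j]\le8H^2+32H^2\ell_jR_{j-1}\le32H^2\ell_j(1+R_{j-1}).$$

Suppose the first $n$ updates of $x$ include $k$ visits. The sequence $\ell_j$ is nondecreasing, $\ell_k\le U_n$, and $|Z_j|\le2HB$. Summation by parts gives
$$\Big|\sum_{j=2}^k\ell_j(Z_j-Z_{j-1})\Big|\le4HBU_n.$$
The first residual and the replays after visit $k$ add at most $2H+2HU_n$. Therefore
$$|D_n|\le\Big|\sum_{j=2}^kd_j\Big|+8HBU_n.\tag{9}$$

Given $N$ and $U$, stop the martingale just before the first visit $j$ that has $\ell_j>U$ or whose online update has index greater than $N$. Both conditions are $\mathcal F_j$-measurable. The stopped martingale has increments bounded by $8HU$, and total conditional variance at most $32H^2UN$. On the event $U_N\le U$, it includes all the sums in (9) with $n\le N$.

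For (a), fix $\eta\in(0,1]$. Freedman's inequality gives
$$\Pr\Big(x\text{ has }N\text{ updates},\ U_N\le U,\ \max_{n\le N}|D_n|\ge\eta HN+8HBU\Big)\le2\exp\Big(-\frac{\eta^2N}{70U}\Big).$$
Take $N=2^k$ and $U=\eta^2N/(140\log k)$. The right side is $2/k^2$, so almost surely only finitely many of these events occur. On the event in the theorem, $U_N\le U$ for all large $k$. It follows that $\limsup_n|D_n|/n\le2\eta H$. Let $\eta\to0$ along a sequence and apply Lemma 1(a).

For (b), Assumption 1 gives $U_n\le ML$ and $t_1\le(M+1)L$. Take $N=T$ and $U=ML$. By (9) and Doob's inequality,
$$\Big\|\max_{n\le T}|D_n|\Big\|_2\le C(\sqrt{LT}+BL).$$
Lemmas 1(b) and 2 complete the proof. ∎

### 6.7 Proof of Theorem 5

**Part (a).** Every pair is eventually visited. By the strong law for the replay draws, $n_t(x)\ge\lambda t/2$ for all large $t$. So for large $n$, the $n$-th update of $x$ occurs by iteration $\lceil2n/\lambda\rceil$. Hence
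$$U_n(x)\le M\big(g(\lceil2n/\lambda\rceil)+1\big)=o(n/\log\log n),$$
and Theorem 4(a) applies.

**Part (b).** Use the MDP of Section 6.5. Put
$$\theta=\frac{\delta}{2\log(2B)},\qquad i_k=\lceil(1+\theta)^k\rceil,\qquad m_k=\Big\lfloor\frac{\log k}{\log(2B)}\Big\rfloor.$$
Block $k$ consists of the environment steps in $[i_k,i_{k+1})$. Alternate the actions until a sufficiently late block. In each later block, play $a$ at $m_k$ evenly spaced steps, starting with $i_k$, and play $b$ otherwise. The spacing is
$$(1+o(1))\frac{\theta i_k}{m_k}=\Big(\frac\delta2+o(1)\Big)\frac{i_k}{\log\log i_k}.$$
Thus $g(i)\le\delta i/\log\log i$ for all large $i$.

Look at the slots of $a$ just before block $k$. If all stored rewards are $0$, let $E_k$ be the event that all $m_k$ new rewards of $a$ are $0$. Otherwise, let $E_k$ be the event that they are all $-1$. In both cases, the conditional probability of $E_k$ given the past is at least $(2B)^{-m_k}\ge1/k$. So almost surely infinitely many $E_k$ occur.

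On $E_k$, no overwriting can change the sign of the average stored residual. In the first case, all stored rewards remain $0$. In the second, at least one remains $-1$. By (8), the average has one sign and magnitude at least $1/(2B)$ throughout the block.

Let $D(i)$ be the sum of the residuals used for $a$ before environment step $i$. Let $\bar z(i)$ be the average stored residual during the replays that follow step $i$. The process
$$D(i)-\frac M2\sum_{i'<i}\bar z(i')$$
is a martingale with bounded increments, so it is $o(i)$ almost surely. Along the blocks where $E_k$ occurs,
$$|D(i_{k+1})-D(i_k)|\ge\frac{M\theta\,i_k}{4B}-o(i_k).$$
Therefore $D(i)/i$ does not tend to zero. The error in $Q(a)$ is $D(i)$ divided by an update count of at most $(M+1)i$, so it does not tend to zero either. ∎
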